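# How close is a heteroscedastic regression to one with a small central mean envelope?

Claude

*Autonomous unpublished manuscript*

## Summary

The central mean envelope is the smallest subspace that contains the variation of a conditional mean and reduces every conditional covariance matrix. We ask how well a regression with no such structure can be approximated, in Kullback–Leibler divergence, by one whose envelope has dimension at most $u$, uniformly in the number of responses. We work with normal regressions having a bounded mean of fixed rank $d$ and covariance eigenvalues bounded away from zero and infinity. When the responses are conditionally independent, with variance functions in a regular $q$-parameter family, there is a threshold at $q=2$. The worst-case divergence is of order $1/u$ for $q=1$ and is bounded away from zero for $q\geqslant3$. For $q=2$ it is asymptotic to $\pi dV/(4\log u)$, where $V$ is the Jeffreys volume of the family. The same laws hold, in the limit of many responses, when the variance parameters are diffusely spread over the family. For an arbitrary compact family, the limiting worst-case divergence is comparable to a Riesz capacity. When responses may be correlated in pairs, a binary predictor already rules out uniform approximation.

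*Some key words:* Envelope model; Heteroscedasticity; Kullback–Leibler divergence; Reducing subspace; Riesz capacity.

## 1. Introduction

Consider the regression of $Y\in\mathbb R^r$ on $X\in\mathbb R^p$, and write $\Sigma(x)=\operatorname{cov}(Y\mid X=x)$. Envelope methods (Cook et al., 2010) look for a subspace that carries the conditional mean and is decoupled from its orthogonal complement. Zhang et al. (2020) gave two versions that allow nonlinearity and heteroscedasticity. Their central mean envelope is the smallest subspace $\mathcal S\subseteq\mathbb R^r$ such that

$$E(QY\mid X)=E(QY),\qquad \operatorname{cov}(QY,PY\mid X)=0,\tag{1}$$

where $P$ is the projection onto $\mathcal S$ and $Q=I_r-P$. Their martingale difference divergence envelope, built on the matrix of Lee & Shao (2018), keeps the first condition but needs only to reduce the average $E\{\Sigma(X)\}$.

For a nonconstant mean and generic covariance matrices, both envelopes are all of $\mathbb R^r$. A fitted envelope of low dimension is therefore best regarded as an approximation, and it is natural to ask how accurate that approximation can be. If a dimension not depending on $r$ always achieves a given accuracy, then the envelope assumption is mild when there are many responses. Otherwise it is a real restriction.

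Work on heteroscedastic envelopes (Su & Cook, 2013; Park et al., 2017), nonparametric envelopes (Jacobson, 2025) and dimension selection (Zhang & Mai, 2018; Eck, 2023) takes an exact envelope as its target. To our knowledge, the approximation question has not been studied for the central mean envelope.

We study it for normal regressions with a bounded mean of rank $d$ and covariance eigenvalues in a fixed compact subset of $(0,\infty)$. For the martingale difference divergence envelope, a classical argument gives divergence $O(1/u)$ at dimension $u$, whatever the form of the heteroscedasticity. The central mean envelope behaves differently, even for conditionally independent responses. If each response has variance $\exp(\theta_1+\theta_2x)$, with $X$ uniform on an interval and $\theta$ ranging over a rectangle, then the dimension needed for worst-case divergence $\varepsilon$ is exponential in $1/\varepsilon$. If a term $\theta_3x^2$ is added, then no dimension independent of $r$ suffices for small $\varepsilon$.

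Our main result, Theorem 2, gives the exact constant in the exponent for every regular two-parameter family. Theorem 1 treats arbitrary compact families of variance functions, and Proposition 2 treats correlated responses.

Throughout, $\|\cdot\|$ is the Frobenius or Hilbert–Schmidt norm, $|\cdot|$ is the Euclidean norm, and $[A,B]=AB-BA$. Positive constants $c$ and $C$ may change from line to line and never depend on $r$ or $u$.

## 2. Brief review of almost reducing subspaces

The closest earlier work is in operator theory. By partitioning the spectrum, von Neumann (1935) showed that a self-adjoint operator is a Hilbert–Schmidt perturbation of a diagonal one. Berg (1971) extended this to commuting pairs whose joint spectrum lies on a rectifiable curve. Voiculescu (1979) proved it for all commuting pairs, and showed that it fails for three or more commuting operators with absolutely continuous joint spectrum. See Davidson (1988) for another proof for pairs, David & Voiculescu (1990) for fractional dimensions, and Voiculescu (2020) for a survey.

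The main tool in this theory is the quasicentral modulus, which measures how nearly finite-rank positive contractions can commute with the operators. Voiculescu (2021) interprets it as a noncommutative condenser capacity, and Liu & Zhao (2026) show that its Hilbert–Schmidt version vanishes for almost normal operators.

These results predict the position of our threshold. The order $1/\log u$ is also suggested by the capacity of a point relative to a large disc in $\mathbb Z^2$. However, the modulus places no constraint on rank, whereas an envelope requires a projection of prescribed rank. What we add is the sharp relation between rank and error in the critical case, uniformly over finite-dimensional problems, and a two-sided bound in terms of the ordinary Riesz capacity of the variance family. Our proofs borrow two ideas from this literature, identified in § 4, but do not use its theorems.

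## 3. The distance to an envelope model

### 3.1. *Formal definition and properties*

Fix the distribution of $X$, a number $\ell>0$, and a bounded function $f:\mathbb R^p\to\mathbb R^d$ with $E\{f(X)\}=0$ and $\operatorname{cov}\{f(X)\}>0$. We consider regressions $F$ of the form

$$Y\mid X=x\sim N_r\{\alpha+Bf(x),\Sigma(x)\},\qquad B^{\rm T}B=I_d,\qquad e^{-\ell}I_r\leqslant\Sigma(x)\leqslant e^{\ell}I_r.\tag{2}$$

The number of responses $r\geqslant d$ is arbitrary, and $b_i^{\rm T}$ denotes the $i$th row of $B$.

**Definition 1.** *The approximation error $\Delta_u(F)$ is the infimum of $E_F\log(dF/dF')$ over all $F'$ under which $X$ has the given distribution, $Y\mid X$ is nonsingular normal, and the central mean envelope has dimension at most $u$.*

The approximant $F'$ need not have the form (2). Let $L(\mathcal S)$ be the corresponding infimum over those $F'$ for which a given subspace $\mathcal S$ satisfies (1). Then $\Delta_u(F)=\inf\{L(\mathcal S):\dim\mathcal S\leqslant u\}$. Put

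$$\tau(x)=\tfrac12\big\|\Sigma(x)^{-1/2}[P,\Sigma(x)]\Sigma(x)^{-1/2}\big\|^2.$$

**Lemma 1.** *Under (2),*

$$L(\mathcal S)\geqslant\tfrac12E\log\{1+\tau(X)\},\qquad L(\mathcal S)\geqslant c\{E\tau(X)+\|QB\|^2\},$$

*where $c$ depends only on $\ell$ and the distribution of $f(X)$. If $QB=0$, then $L(\mathcal S)\leqslant E\tau(X)/2$.*

As a benchmark, von Neumann's partition shows that a small martingale difference divergence envelope is always nearby.

**Proposition 1.** *For every $F$ satisfying (2) and every integer $k\geqslant e^{2\ell}$, some normal regression with the same mean, at divergence at most $e^{4\ell}d/(2k)$ from $F$, has a martingale difference divergence envelope of dimension at most $kd$.*

### 3.2. *Independent responses: a capacity criterion*

Let $K$ be a nonempty set of functions $t:\mathbb R^p\to[-\ell,\ell]$, identified when almost surely equal. Assume that $K$ is compact in the metric given by

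$$\rho(s,t)^2=\tfrac12E\{s(X)-t(X)\}^2.$$

Let $\mathcal F(K)$ consist of the regressions (2), with any $r$, for which

$$\Sigma(x)=\operatorname{diag}\{e^{t_1(x)},\ldots,e^{t_r(x)}\},\qquad t_1,\ldots,t_r\in K,\tag{3}$$

and let $\Delta_u(K)=\sup\{\Delta_u(F):F\in\mathcal F(K)\}$. Since $\Delta_u$ is invariant under rotations of $Y$, this also covers covariance matrices with common principal components (Flury, 1984).

For $\epsilon\geqslant0$ define

$$\operatorname{cap}_\epsilon(K)=\left\{\inf_\nu\iint\frac{\nu(ds)\,\nu(dt)}{\rho(s,t)^2+\epsilon}\right\}^{-1},$$

where the infimum is over probability measures on $K$. Thus $\operatorname{cap}_0(K)$ is the Riesz capacity for the inverse-square kernel.

**Theorem 1.** *For every such $K$,*

$$c\operatorname{cap}_0(K)\leqslant\lim_{u\to\infty}\Delta_u(K)\leqslant\frac{\pi^2d}{4}\cosh(2\ell)\operatorname{cap}_0(K),$$

*where $c$ depends only on $\ell$ and the distribution of $f(X)$.*

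Approximation to any accuracy, uniformly in $r$, is therefore possible exactly when the capacity is zero. By Frostman's theorem (Mattila, 1995, Ch. 8), it is possible if $K$ has Hausdorff dimension below two and impossible if the dimension exceeds two.

### 3.3. *Parametric families and the critical case*

**Definition 2.** *Let $\Theta\subset\mathbb R^q$ be a compact rectangle with nonempty interior. The set $K=\{t_\theta:\theta\in\Theta\}$ is a regular $q$-parameter family if $\theta\mapsto t_\theta$ is one-to-one and continuously differentiable as a map into $L^\infty$, and the Fisher information $\mathcal I(\theta)=E\{\dot t_\theta(X)\dot t_\theta(X)^{\rm T}\}/2$ is everywhere positive definite. Its Jeffreys volume is*

$$V=\int_\Theta\{\det\mathcal I(\theta)\}^{1/2}\,d\theta.$$

To show that the worst case is not exceptional, we also consider particular sequences of regressions. Write $t_i=t_{\theta_i}$ in (3).

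**Definition 3.** *A sequence $F_r\in\mathcal F(K)$, indexed by the number of responses, is diffuse if the matrix-valued measures $\sum_ib_ib_i^{\rm T}\delta_{\theta_i}$ converge weakly to $W(\theta)\,d\theta$, where $W$ is bounded and positive definite almost everywhere on $\Theta$.*

For example, draw the $\theta_i$ independently from a bounded positive density. Independently of them, draw the rows of $B_0$ as a random sample with finite nonsingular second moment matrix, and set $B=B_0(B_0^{\rm T}B_0)^{-1/2}$. By the strong law, the resulting sequence is almost surely diffuse.

**Theorem 2.** *Let $K$ be a regular $q$-parameter family. Let $\Delta_u^*$ denote either $\Delta_u(K)$ or $\liminf_{r\to\infty}\Delta_u(F_r)$ for a diffuse sequence.*

(i) *If $q=1$, then $c/u\leqslant\Delta^*_u\leqslant C/u$ for $u\geqslant d$.*

(ii) *If $q=2$, then*

$$\lim_{u\to\infty}\Delta_u^*\log u=\frac{\pi dV}{4}.\tag{4}$$

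(iii) *If $q\geqslant3$, then $\inf_u\Delta_u^*>0$.*

The limit (4) depends neither on the density $W$ nor on the strength of the signal $f$. It says that the smallest dimension guaranteeing divergence at most $\varepsilon$ throughout $\mathcal F(K)$ is

$$\exp\left[\{1+o(1)\}\frac{\pi dV}{4\varepsilon}\right]\qquad(\varepsilon\to0).$$

Two examples illustrate the result. For $t_\theta(x)=\theta_1+\theta_2x$ with $X$ uniform on $(-1,1)$, the volume is $V=\operatorname{area}(\Theta)/\sqrt{12}$.

Next, suppose that $\Sigma(x)$ is constant on each of $H$ slices, as in the working model of Zhang et al. (2020), and that every variance ranges freely over $[\kappa^{-1/2},\kappa^{1/2}]$ with $\kappa>1$. Then $q=H$. Two equally likely slices give

$$\Delta_u(K)\sim\frac{\pi d(\log\kappa)^2}{16\log u},$$

while three slices give an error that does not tend to zero.

### 3.4. *Correlated responses*

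Without common principal components, two slices are already enough to prevent approximation.

**Proposition 2.** *Let $X\in\{0,1\}$ be nondegenerate, $d=1$ and $\ell\geqslant\log4$. For each integer $k\geqslant2$ there is a regression (2) with $r=2k^3$ responses, arranged in conditionally independent pairs, such that $\Delta_u(F)\geqslant c$ for all $u\leqslant r/8$.*

In these regressions a central mean envelope needs a fixed fraction of all the dimensions to achieve a small error. By Proposition 1, a martingale difference divergence envelope needs only a bounded number.

## 4. Constructing the approximating envelope

### 4.1. *Some intuition*

Under (3), $\tau(x)=\sum_{i,j}P_{ij}^2[\cosh\{t_i(x)-t_j(x)\}-1]$. Define

$$D(A)=\sum_{i,j}\rho(t_i,t_j)^2A_{ij}^2.$$

If $\|t_i-t_j\|_\infty\leqslant h$ whenever $P_{ij}\neq0$, then

$$D(P)\leqslant E\tau(X)\leqslant\cosh(h)\,D(P).\tag{5}$$

We therefore seek a projection of low rank with $PB=B$ and $D(P)$ small.

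The obvious choice groups responses with similar variance functions and spans the restrictions of $B$ to the groups. With $k$ groups of diameter $O(k^{-1/q})$, it gives $D(P)=O(k^{1-2/q})$. This bound does not decay when $q=2$, so a different construction is needed.

### 4.2. *A two-step construction*

We first drop the requirement that the matrix be a projection.

**Lemma 2.** *For any $t_1,\ldots,t_r\in K$, any $B\in\mathbb R^{r\times d}$ and any $\epsilon>0$, there is a symmetric matrix $A$ with $AB=B$ and*

$$D(A)+\epsilon\|A\|^2\leqslant d\operatorname{cap}_\epsilon(K).$$

We then use such a matrix to rotate gradually from the grouped directions towards individual coordinates that carry little signal. Coordinate vectors are eigenvectors of every $\Sigma(x)$, so including them costs dimension but no divergence. This is a finite-dimensional counterpart of the absorption argument of Voiculescu (1979).

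**Lemma 3.** *Suppose that $K$ is partitioned into $N$ sets of diameter at most $\delta$. Let $m>d^2$ be an integer and let $\epsilon>0$. For any $t_1,\ldots,t_r\in K$ and any $B\in\mathbb R^{r\times d}$, there is a projection $P$ of rank at most $mN$ with $PB=B$ and*

$$\{D(P)/2\}^{1/2}\leqslant\frac\pi2\left\{d\left(1+\frac{d\delta^2}{\epsilon}\right)\operatorname{cap}_\epsilon(K)\right\}^{1/2}+d\delta\left(\frac{2N}{m}\right)^{1/2}.\tag{6}$$

### 4.3. *Optimality*

The factor $\pi/2$ in (6) is the angle of the rotation. The next lemma shows that it cannot be improved in the critical case. The proof tests commutators against auxiliary operators, as in Voiculescu (1990). The sharp constant comes from also using $P^2=P$.

**Lemma 4.** *Let $R\subset\mathbb R^2$ be bounded and measurable, with positive area. Let $T_1$ and $T_2$ be bounded self-adjoint operators on a Hilbert space $L^2(R;\mathbb C^k)\oplus\mathcal H'$ that act on the first summand as multiplication by the two coordinates. If projections $P_u$ of rank at most $u$ converge strongly to the identity, then*

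$$\liminf_{u\to\infty}\,(\log u)\sum_{j=1}^2\|[T_j,P_u]\|^2\geqslant\frac{\pi k}{2}\operatorname{area}(R).$$

## 5. Discussion

The two envelopes of Zhang et al. (2020) differ only in whether uncorrelatedness is required marginally or conditionally. Within (2), that difference decides whether a small envelope is always a good approximation. By Pinsker's inequality, any level-$\alpha_0$ test of the hypothesis in Definition 1, based on $n$ independent observations, has power at most $\alpha_0+\{n\Delta_u(F)/2\}^{1/2}$ at $F$. Conversely, $\Delta_u(F)$ bounds from below the Kullback–Leibler loss of every fitted normal model with envelope dimension at most $u$, however large the sample.

Our results are population statements under normality. The upper bounds allow the immaterial covariance to depend on $x$, as (1) does. For the submodel with constant immaterial covariance, which Zhang et al. (2020) use in estimation, only the lower bounds carry over. The limit (4) is on a logarithmic scale, and we make no claim about its accuracy for moderate $u$. For $q\geqslant3$ we have determined the limiting error only up to constant factors.

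## Supplementary material: proofs

### S1. *Proof of Lemma 1*

Let $(\Gamma,\Gamma_0)$ be orthogonal with $\operatorname{span}(\Gamma)=\mathcal S$. A normal regression satisfies (1) exactly when $\Gamma^{\rm T}Y$ and $\Gamma_0^{\rm T}Y$ are independent given $X$ and the latter has a constant mean, say $\Gamma_0^{\rm T}\alpha+a$. Given $X$, the divergence from $F$ to such a regression is the mutual information between the two blocks plus the two marginal divergences. Minimizing over the free means and covariances gives

$$2L(\mathcal S)=E\sum_k\log\{1+\tau_k(X)\}+\inf_aE\log\big[1+(v-a)^{\rm T}\{\Gamma_0^{\rm T}\Sigma(X)\Gamma_0\}^{-1}(v-a)\big].$$

Here $v=\Gamma_0^{\rm T}Bf(X)$, and the $1+\tau_k(x)$ are the eigenvalues of $\{\Gamma^{\rm T}\Sigma(x)\Gamma\}\{\Gamma^{\rm T}\Sigma(x)^{-1}\Gamma\}$.

These eigenvalues lie in $[1,e^{2\ell}]$, and $\sum_k\tau_k=\operatorname{tr}(P\Sigma P\Sigma^{-1})-\operatorname{tr}P=\tau$. Hence

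$$\max\{\log(1+\tau),c\tau\}\leqslant\sum_k\log(1+\tau_k)\leqslant\tau.$$

The second term of $2L(\mathcal S)$ vanishes if $QB=0$. In general it is at least $\inf_aE\log(1+e^{-\ell}|v-a|^2)$. Projecting $a$ onto the ball of radius $\sup|f|$ does not increase $|v-a|$, so this infimum is at least $c\inf_aE|v-a|^2\geqslant c\|QB\|^2$. $\square$

### S2. *Proof of Proposition 1*

Let $\bar\Sigma=E\{\Sigma(X)\}$, and cut $[e^{-\ell},e^\ell]$ into $k$ equal intervals. Let $\mathcal S$ be spanned by the images of $B$ under the corresponding spectral projections of $\bar\Sigma$. Then $\mathcal S\supseteq\operatorname{span}(B)$ and $\dim\mathcal S\leqslant kd$.

The subspace $\mathcal S$ reduces the matrix obtained by moving each eigenvalue of $\bar\Sigma$ to the midpoint of its interval. Hence $Z=Q\bar\Sigma P+P\bar\Sigma Q$ has operator norm at most $e^\ell/(2k)$, and its rank is at most $2kd$.

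Put $\Sigma'(x)=\Sigma(x)-Z\geqslant e^{-\ell}I_r/2$. Then $\mathcal S$ reduces $E\{\Sigma'(X)\}$. The divergence is bounded by its symmetrized version,

$$\tfrac12E\operatorname{tr}\{\Sigma'(X)^{-1}Z\Sigma(X)^{-1}Z\}\leqslant e^{2\ell}\|Z\|^2\leqslant e^{4\ell}d/(2k).\qquad\square$$

### S3. *Proof of Lemma 2*

Since $\rho$ is a Hilbert space distance, there are points $s_i$ in some $\mathbb R^n$ with $|s_i-s_j|=\rho(t_i,t_j)$. Put $\omega_{ij}=|s_i-s_j|^2+\epsilon$. Let $A$ minimize $\sum\omega_{ij}A_{ij}^2$ over symmetric matrices with $AB=B$, and call the minimum $\mu$.

The first-order condition says that the matrix $Z=(\omega_{ij}A_{ij})$ equals $\Xi B^{\rm T}+B\Xi^{\rm T}$ for some $\Xi\in\mathbb R^{r\times d}$. Since $AB=B$,

$$\mu=\sum_{i,j}Z_{ij}^2/\omega_{ij}=\operatorname{tr}(ZA)=\operatorname{tr}Z.$$

Let $I_+=\{i:Z_{ii}>0\}$, and take numbers $\varphi_i\geqslant0$ for $i\in I_+$. The quadratic form of $(\varphi_i^{1/2}Z_{ij}\varphi_j^{1/2})_{i,j\in I_+}$ vanishes on a subspace of codimension at most $d$, so this matrix has at most $d$ positive eigenvalues. Its trace is nonnegative, and therefore

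$$\sum_{i,j\in I_+}\varphi_i\varphi_jZ_{ii}Z_{jj}\leqslant d\sum_{i,j\in I_+}\varphi_i\varphi_jZ_{ij}^2.\tag{S1}$$

The kernel $1/\omega_{ij}$ is a mixture of such products $\varphi_i\varphi_j$, because

$$\frac1{|s-s'|^2+\epsilon}=\int_0^\infty e^{-\lambda\epsilon}\left(\frac{4\lambda}\pi\right)^{n/2}\int_{\mathbb R^n}e^{-2\lambda|s-y|^2}e^{-2\lambda|s'-y|^2}\,dy\,d\lambda.\tag{S2}$$

Integrating (S1) gives

$$d\mu\geqslant\sum_{i,j\in I_+}\frac{Z_{ii}Z_{jj}}{\omega_{ij}}\geqslant\frac{(\sum_{i\in I_+}Z_{ii})^2}{\operatorname{cap}_\epsilon(K)}\geqslant\frac{\mu^2}{\operatorname{cap}_\epsilon(K)}.\qquad\square$$

### S4. *Proof of Lemma 3*

Group the indices according to the partition of $K$. For each group with at most $m$ indices, put all its coordinate vectors in the range of $P$. This adds nothing to $D(P)$, so we may assume that every group has more than $m$ indices.

For group $h$, let $G_h$ be an orthonormal basis for the column space of the corresponding rows of $B$. It has $d_h\leqslant d$ columns. Let $J_h$ consist of the $d_h$ coordinate vectors at which the rows of $G_h$ are shortest, so that $\|G_h^{\rm T}J_h\|^2\leqslant d^2/m<1$. Set

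$$R_h=I-J_h^{\rm T}G_hG_h^{\rm T}J_h,\qquad \tilde G_h=(I-G_hG_h^{\rm T})J_hR_h^{-1/2}.$$

Then $(G_h,\tilde G_h)$ has orthonormal columns, and

$$\|\tilde G_h-J_h\|^2=2\operatorname{tr}(I-R_h^{1/2})\leqslant2d^2/m.$$

Assemble these into block-diagonal matrices $G$, $\tilde G$ and $J$, and write $B=G\beta$. Apply Lemma 2 to $\beta$ and to the functions $t_i$ selected by $J$, obtaining a matrix $A$. Define

$$\Gamma=G\sin(\pi A/2)+\tilde G\cos(\pi A/2),\qquad P=\Gamma\Gamma^{\rm T}.$$

Then $\Gamma^{\rm T}\Gamma=I$, and $A\beta=\beta$ gives $\Gamma\beta=B$. Each group contributes at most $m$ to the rank.

Let $T_j$ be the diagonal matrix of the $j$th coordinates of the points $s_i$ from § S3, and let $T_j'=J^{\rm T}T_jJ$. For matrices $Z$ shaped like $G$, write $\partial Z=(T_jZ-ZT_j')_j$. For matrices shaped like $A$, write $\partial Z=([T_j',Z])_j$. Squared norms are summed over $j$. Then

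$$D(P)=2\sum_j\|QT_j\Gamma\|^2\leqslant2\|\partial\Gamma\|^2,$$

and the product rule gives

$$\partial\Gamma=\{G\,\partial\sin(\pi A/2)+\tilde G\,\partial\cos(\pi A/2)\}+(\partial G)\sin(\pi A/2)+(\partial\tilde G)\cos(\pi A/2).$$

The first term has norm $\|\partial e^{\mathrm i\pi A/2}\|\leqslant(\pi/2)\|\partial A\|$. The inequality follows by writing the commutators in an eigenbasis of $A$ and using $|e^{\mathrm iy}-e^{\mathrm iz}|\leqslant|y-z|$.

The second has norm at most $d^{1/2}\delta(\pi/2)\|A\|$, since $\partial G$ is block diagonal and each block has squared norm at most $d\delta^2$.

Since $\partial J=0$, the third has norm at most $\delta\|\tilde G-J\|\leqslant d\delta(2N/m)^{1/2}$.

Lemma 2 gives $\|\partial A\|^2+\epsilon\|A\|^2\leqslant d\operatorname{cap}_\epsilon(K)$, and the Cauchy–Schwarz inequality now yields (6). $\square$

### S5. *Proof of Theorem 1*

We first show that $\operatorname{cap}_\epsilon(K)$ decreases to $\operatorname{cap}_0(K)$ as $\epsilon\to0$. Let $\nu$ be a weak limit point of the minimizing measures. For each fixed $\epsilon'>0$,

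$$\iint(\rho^2+\epsilon')^{-1}\,d\nu\,d\nu\leqslant\lim_{\epsilon\to0}1/\operatorname{cap}_\epsilon(K),$$

and monotone convergence as $\epsilon'\to0$ proves the claim. The upper bound now follows from Lemma 1, (5) and Lemma 3, on letting $m\to\infty$, $\delta\to0$ and $\epsilon\to0$ in that order.

For the lower bound, put $\Psi_\epsilon(F)=\sum_{i,j}(b_i^{\rm T}b_j)^2/\{\rho(t_i,t_j)^2+\epsilon\}$. If $P$ has rank at most $u$, then

$$d-\|QB\|^2=\sum_{i,j}P_{ij}b_i^{\rm T}b_j\leqslant\{D(P)+\epsilon u\}^{1/2}\Psi_\epsilon(F)^{1/2}.$$

Thus either $\|QB\|^2\geqslant d/2$ or $D(P)\geqslant d^2/\{4\Psi_\epsilon(F)\}-\epsilon u$. By Lemma 1 and (5),

$$\Delta_u(F)\geqslant c\min\left\{1,\frac{d^2}{4\Psi_\epsilon(F)}-\epsilon u\right\}.\tag{S3}$$

Given a finitely supported probability measure $\nu$ on $K$, assign $d$ responses to each atom $t$, with corresponding block $\nu(\{t\})^{1/2}I_d$ of $B$. Then $\Psi_\epsilon(F)=d\iint(\rho^2+\epsilon)^{-1}d\nu\,d\nu$. Such measures are weakly dense, so

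$$\Delta_u(K)\geqslant c\min\{1,d\operatorname{cap}_\epsilon(K)/4-\epsilon u\}.$$

Let $\epsilon\to0$ and use $\operatorname{cap}_0(K)\leqslant2\ell^2$. $\square$

### S6. *Proof of Lemma 4*

Write $P=P_u$ and $D_u=\sum_j\|[T_j,P]\|^2$. Pass to a subsequence along which $D_u\log u$ tends to its lower limit $\Lambda$, which we may assume finite. Enlarge the first summand to $L^2(\mathbb R^2;\mathbb C^k)$, extending $P$ by zero, and let $\tilde P$ be the compression of $P$ to that summand. Put $Q=I-P$.

*Step 1: a frequency profile.* Let $b=\operatorname{area}(R)^{-1/2}1_RI_k$, a matrix-valued function with orthonormal columns. Operators act columnwise, and inner products are summed over columns. Let $U_\xi$ be multiplication by $e^{\mathrm i\xi^{\rm T}s}$, and put $\gamma=\operatorname{area}(R)/(4\pi^2)$.

If $A$ is the Fourier multiplier with bounded symbol $a$ and $Z$ is a finite-rank operator on $L^2(R;\mathbb C^k)$, Plancherel's theorem gives

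$$\operatorname{tr}(AZ)=\gamma\int a(\xi)\langle U_\xi b,ZU_\xi b\rangle\,d\xi.\tag{S4}$$

Define $\phi_\xi=U_\xi^*\tilde PU_\xi b$ and $w(\xi)=\langle b,\phi_\xi\rangle/k\in[0,1]$. Then $\|\phi_\xi\|^2\leqslant k$ and $\partial\phi_\xi/\partial\xi_j=\mathrm iU_\xi^*[\tilde P,T_j]U_\xi b$. Hence $|\nabla w|^2\leqslant\|\nabla\phi_\xi\|^2\leqslant D_u$, and (S4) with $a=1$ gives

$$\gamma k\int w\,d\xi\leqslant u,\qquad\gamma\int\|\nabla\phi_\xi\|^2\,d\xi\leqslant D_u.\tag{S5}$$

For $0\leqslant y\leqslant1$, let $g_u(y)$ be the average of $w$ on the circle $|\xi|=u^y$. In polar coordinates,

$$\int_0^1(g_u')^2\,dy\leqslant\frac{\log u}{2\pi}\int|\nabla w|^2\,d\xi=O(1).$$

Along a further subsequence, $g_u\to g$ uniformly and $g_u'\to g'$ weakly in $L^2$. Since $w(0)\to1$ and $\sup|\nabla w|\to0$, we have $g(0)=1$. The first bound in (S5) gives $(\log u)\int_0^1u^{2y}g_u(y)\,dy=O(u)$, so $g=0$ on $[1/2,1]$.

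*Step 2: testing the commutators.* Fix a nonnegative $\psi\in C_c^1(0,1)$ and put

$$a(\xi)=\psi(\log|\xi|/\log u)\,\xi/|\xi|^2.$$

Then $|a|\leqslant C/|\xi|$ and $\|\nabla a\|\leqslant C/|\xi|^2$, and $a$ is supported where $u^c\leqslant|\xi|\leqslant u$. Let $A_j$ be the multiplier with symbol $a_j$, extended by zero to $\mathcal H'$, and let $N_u=\sum_j\|QA_jP\|^2$. By (S4) and the identity $[P,T_j]=PT_jQ-QT_jP$,

$$2\pi\gamma k\left|\int_0^1\psi g_u'\,dy\right|=\gamma k\left|\int a^{\rm T}\nabla w\,d\xi\right|=\Big|\sum_j\operatorname{tr}(A_j[P,T_j])\Big|\leqslant(2D_uN_u)^{1/2}.\tag{S6}$$

*Step 3: bounding $N_u$.* We have $\|QA_jP\|^2=\operatorname{tr}(A_j^2\tilde P)-\operatorname{tr}(A_j\tilde PA_j\tilde P)$. With a hat denoting the unitary Fourier transform, (S4) gives

$$N_u=\gamma k\int|a|^2w\,d\xi-\gamma\iint a(\xi)^{\rm T}a(\xi')\,\|\hat\phi_\xi(\xi'-\xi)\|^2\,d\xi'\,d\xi.\tag{S7}$$

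The weight $\gamma\|\hat\phi_\xi(\xi'-\xi)\|^2$ is the squared norm of the Fourier kernel of $\tilde P$, so it is symmetric in $(\xi,\xi')$. Write $\zeta=\xi'-\xi$. We bound the double integral below by its part over $|\zeta|\leqslant|\xi|^{1/2}$, minus the integral of the negative part of the integrand.

On $|\zeta|\leqslant|\xi|^{1/2}$ we have $a(\xi)^{\rm T}a(\xi')\geqslant|a(\xi)|^2-C|\xi|^{-5/2}$. Since $kw=\langle\hat b,\hat\phi_\xi\rangle$ and $\hat b$ is a fixed square-integrable function, the Cauchy–Schwarz inequality gives

$$\int_{|\zeta|\leqslant|\xi|^{1/2}}\|\hat\phi_\xi(\zeta)\|^2\,d\zeta\geqslant kw(\xi)^2-o(1),$$

uniformly on the support of $a$. This part is therefore at least $k\int|a|^2w^2\,d\xi-o(\log u)$.

The integrand is negative only if $\xi^{\rm T}\xi'<0$. By symmetry we may also assume $|\xi'|\geqslant|\xi|$, at the cost of a factor two. Then $|\xi|\leqslant|\zeta|\leqslant2|\xi'|$, so the negative part has integral at most

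$$C\int_{1\leqslant|\xi|\leqslant u}h(|\xi|,\phi_\xi)\,\frac{d\xi}{|\xi|^2},\qquad h(z,\phi)=\int_{|\zeta|\geqslant z}\frac z{|\zeta|}\|\hat\phi(\zeta)\|^2\,d\zeta.\tag{S8}$$

For fixed $\phi$, Fubini's theorem gives $\int_{\mathbb R}h(e^s,\phi)\,ds=\|\phi\|^2$. We use the fact that $\phi_\xi$ changes slowly along rays. For a unit vector $\omega$, let $\mathcal D(\omega)=\int\|d\phi_{e^s\omega}/ds\|^2\,ds$. By (S5), $\int\mathcal D(\omega)\,d\omega=O(1/\log u)$.

Cut $[0,\log u]$ into $n=\lceil(\log u)^{1/2}\rceil$ intervals of equal length $l$. On each interval, $\phi_{e^s\omega}$ is within $\{l\mathcal D(\omega)\}^{1/2}$ of its value at the left endpoint. The integral of $h(e^s,\phi_{e^s\omega})$ over the interval is thus at most $2k+2l^2\mathcal D(\omega)$. Hence (S8) is $O(n+nl^2/\log u)=o(\log u)$.

Substituting in (S7), and using the concavity of $w(1-w)$ on each circle, we obtain

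$$\limsup\frac{N_u}{\log u}\leqslant2\pi\gamma k\int_0^1\psi^2g(1-g)\,dy.$$

*Step 4: choice of $\psi$.* Combining this bound with (S6) gives

$$\pi\gamma k\left(\int_0^1\psi g'\,dy\right)^2\leqslant\Lambda\int_0^1\psi^2g(1-g)\,dy.$$

By density, this holds for all nonnegative $\psi\in L^2(0,1)$. Take $\psi=1_{(0,1/2)}\{g(1-g)+\eta\}^{-1/2}$ with $\eta>0$. The right-hand side is at most $\Lambda/2$. Since $g(0)=1$ and $g(1/2)=0$,

$$-\int_0^1\psi g'\,dy=\int_0^1\{z(1-z)+\eta\}^{-1/2}\,dz\to\pi\qquad(\eta\to0).$$

Thus $\Lambda\geqslant2\pi^3\gamma k=\pi k\operatorname{area}(R)/2$. $\square$

### S7. *Proof of Theorem 2*

Diffuse sequences exist, and $\Delta_u(F_r)\leqslant\Delta_u(K)$. It therefore suffices to prove the upper bounds for $\Delta_u(K)$ and the lower bounds for a diffuse sequence. By regularity and compactness,

$$c|\theta-\theta'|\leqslant\rho(t_\theta,t_{\theta'})\leqslant\|t_\theta-t_{\theta'}\|_\infty\leqslant C|\theta-\theta'|.\tag{S9}$$

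*Parts (i) and (iii).* For $q=1$, cut $\Theta$ into $k=\lfloor u/d\rfloor$ equal intervals. Let $P$ project onto the span of the restrictions of $B$ to the resulting groups. Then $D(P)\leqslant kd(C/k)^2$, and Lemma 1 and (5) give the upper bound.

For a diffuse sequence,

$$\lim_{r\to\infty}\Psi_\epsilon(F_r)=\iint\frac{\operatorname{tr}\{W(\theta)W(\theta')\}}{\rho(t_\theta,t_{\theta'})^2+\epsilon}\,d\theta\,d\theta'.$$

By (S9), this is at most $C\epsilon^{-1/2}$ if $q=1$ and at most $C$ if $q\geqslant3$. Apply (S3), taking $\epsilon$ to be a small multiple of $u^{-2}$ in the first case and letting $\epsilon\to0$ in the second.

*Part (ii), upper bound.* Fix $\eta>0$. Cut $\Theta$ into finitely many rectangles $\Theta_h$, and let $\mathcal I_h$ be the information at the centre of $\Theta_h$. Let $v_h$ be the area of $\mathcal I_h^{1/2}\Theta_h$. If the rectangles are small enough, then $|\sum_hv_h-V|\leqslant\eta$ and, for distinct $\theta,\theta'\in\Theta_h$,

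$$\|t_\theta-t_{\theta'}\|_\infty\leqslant\eta,\qquad\frac1{1+\eta}\leqslant\frac{\rho(t_\theta,t_{\theta'})}{|\mathcal I_h^{1/2}(\theta-\theta')|}\leqslant1+\eta.\tag{S10}$$

For a probability measure $\nu$ on $\mathcal I_h^{1/2}\Theta_h$, let $\nu_\lambda$ be the density of its convolution with $N\{0,I_2/(4\lambda)\}$. By (S2),

$$\iint\frac{\nu(ds)\,\nu(ds')}{|s-s'|^2+\epsilon}=\int_0^\infty e^{-\lambda\epsilon}\,\frac\pi\lambda\left(\int\nu_\lambda^2\right)d\lambda.$$

As $\lambda\to\infty$, the mass of $\nu_\lambda$ in any fixed neighbourhood of $\mathcal I_h^{1/2}\Theta_h$ tends to one, uniformly in $\nu$. The Cauchy–Schwarz inequality then gives $\int\nu_\lambda^2\geqslant\{1-o(1)\}/v_h$. Consequently $K_h=\{t_\theta:\theta\in\Theta_h\}$ satisfies

$$\operatorname{cap}_\epsilon(K_h)\leqslant\{1+o(1)\}\frac{(1+\eta)^2v_h}{\pi\log(1/\epsilon)}\qquad(\epsilon\to0).$$

Assign each response to one rectangle containing its parameter, and apply Lemma 3 within each rectangle with

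$$\delta^2=(\log u)^4/u,\qquad\epsilon=\delta^2\log u,\qquad m=\lceil(\log u)^2\rceil,\qquad N=O(\delta^{-2}).$$

The direct sum of the resulting projections fixes $B$ and has rank $O\{u/(\log u)^2\}$, which is at most $u$ for large $u$. The last term of (6) is $O(1/\log u)$. Lemma 1 and (5) therefore give

$$\limsup_{u\to\infty}\Delta_u(K)\log u\leqslant\cosh(\eta)(1+\eta)^2\,\pi d(V+\eta)/4.$$

Now let $\eta\to0$.

*Part (ii), lower bound.* Let $\Delta_u^*=\liminf_r\Delta_u(F_r)$. We first transfer the problem to $\mathcal H=L^2(\Theta;\mathbb C^d)$.

For each $u$, partition $\Theta$ into rectangular cells $\mathcal C$ of diameter at most $1/u$. Let $B_{\mathcal C}$ contain the rows of $B$ with $\theta_i\in\mathcal C$. As $r\to\infty$,

$$B_{\mathcal C}^{\rm T}B_{\mathcal C}\to W_{\mathcal C}=\int_{\mathcal C}W\,d\theta>0.$$

Map the orthonormal columns of $B_{\mathcal C}(B_{\mathcal C}^{\rm T}B_{\mathcal C})^{-1/2}$ to those of $1_{\mathcal C}W^{1/2}W_{\mathcal C}^{-1/2}$. Extend this to an isometry $\mathcal J:\mathbb C^r\to\mathcal H$ that sends the coordinates of each cell to functions supported in that cell. Then $\mathcal JB\to W^{1/2}$ as $r\to\infty$.

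We can thus choose $r=r(u)$ and a subspace $\mathcal S$ of dimension at most $u$ such that

$$\|\mathcal JB-W^{1/2}\|\leqslant1/u,\qquad L(\mathcal S)\leqslant\Delta_u^*+1/u.$$

The upper bound already proved, together with Lemma 1 and (5), gives $D(P)+\|QB\|^2=O(1/\log u)$. By (S9), $\tau(X)\leqslant CD(P)\to0$ almost surely. The first inequality of Lemma 1 therefore gives

$$L(\mathcal S)\geqslant\{1-o(1)\}D(P)/2.\tag{S11}$$

Let $P_u=\mathcal JP\mathcal J^*$, and define from its kernel

$$D(P_u)=\iint\rho(t_\theta,t_{\theta'})^2\|P_u(\theta,\theta')\|^2\,d\theta\,d\theta'.$$

The isometry preserves the norm of the block associated with each pair of cells, and $\rho$ varies by $O(1/u)$ on such a pair. Since $\|P\|\leqslant u^{1/2}$,

$$|D(P_u)^{1/2}-D(P)^{1/2}|=O(u^{-1/2}).\tag{S12}$$

Moreover, $P_u\to I$ strongly. Indeed, $(I-P_u)W^{1/2}\to0$, and multiplication by any polynomial $\varphi$ satisfies $\|[\varphi,P_u]\|^2\leqslant C_\varphi D(P_u)\to0$. The columns of the functions $\varphi W^{1/2}$ span a dense subspace of $\mathcal H$, because $W>0$ almost everywhere.

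We next fold $\Theta$ onto a small square. Take closed rectangles $\Theta_h'$ in the interiors of the rectangles $\Theta_h$ of (S10). Take Lipschitz functions $0\leqslant\chi_h\leqslant1$ that equal one on $\Theta_h'$ and are supported in the interior of $\Theta_h$. Let $\varphi_\sigma:\mathbb R^2\to[0,\sigma]^2$ apply the map $z\mapsto\operatorname{dist}(z,2\sigma\mathbb Z)$ to each coordinate, and put

$$\Phi(\theta)=\sum_h\chi_h(\theta)\,\varphi_\sigma(\mathcal I_h^{1/2}\theta).$$

For small $\sigma$,

$$|\Phi(\theta)-\Phi(\theta')|\leqslant(1+2\eta)\rho(t_\theta,t_{\theta'}).\tag{S13}$$

For points in the same rectangle, this follows from (S10), since the variation of $\chi_h$ contributes only $O(\sigma)|\theta-\theta'|$. For other pairs, either both values of $\Phi$ vanish or the points are at least a fixed distance apart, while $|\Phi|=O(\sigma)$.

Let $n$ count the squares of the grid $\sigma\mathbb Z^2$ contained in $\mathcal I_h^{1/2}\Theta_h'$, summed over $h$. Choosing the $\Theta_h'$ large and then $\sigma$ small, we have $n\sigma^2\geqslant V-2\eta$. The map $\Phi$ sends the part of $\Theta_h'$ corresponding to each square affinely and bijectively onto $[0,\sigma]^2$. On functions supported in these parts, multiplication by the components of $\Phi$ is therefore unitarily equivalent to multiplication by the coordinates on $L^2([0,\sigma]^2;\mathbb C^{nd})$.

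Lemma 4 and (S13) now give

$$(1+2\eta)^2\liminf_{u\to\infty}D(P_u)\log u\geqslant\pi d(V-2\eta)/2.$$

Letting $\eta\to0$ and using (S11) and (S12), we conclude that $\liminf_u\Delta_u^*\log u\geqslant\pi dV/4$. $\square$

### S8. *Proof of Proposition 2*

Index the pairs by $a\in\{1/k,\ldots,1\}^3$, and give them covariance matrices

$$\Sigma_a(0)=\begin{pmatrix}1+a_1&0\\0&3+a_2\end{pmatrix},\qquad\Sigma_a(1)=\begin{pmatrix}2+a_3&1\\1&2+a_3\end{pmatrix}.$$

All eigenvalues lie in $[1,4]$. Let $B$ equal $k^{-3/2}$ on the first member of each pair and zero on the second.

Let $Z=P_{aa'}$ be a $2\times2$ block of a projection $P$ of rank at most $u$. Put $C_x=\Sigma_a(x)Z-Z\Sigma_{a'}(x)$ and $e=a-a'$. Then

$$(C_0)_{11}=e_1Z_{11},\quad(C_0)_{22}=e_2Z_{22},\quad|(C_0)_{12}|\geqslant|Z_{12}|,\quad|(C_0)_{21}|\geqslant|Z_{21}|,$$

$$(C_1)_{11}=e_3Z_{11}+Z_{21}-Z_{12},\qquad(C_1)_{12}=e_3Z_{12}+Z_{22}-Z_{11}.$$

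These relations bound in turn $|Z_{12}|$, $|Z_{21}|$, $|Z_{22}-Z_{11}|$ and $|e|\,|Z_{11}|$ by a constant multiple of $\|C_0\|+\|C_1\|$. Hence $\sum_{a,a'}|a-a'|^2(P_{aa'})_{11}^2\leqslant CE\tau(X)$.

Separating the terms with $a=a'$ and applying the Cauchy–Schwarz inequality to the rest,

$$1-\|QB\|^2=k^{-3}\sum_{a,a'}(P_{aa'})_{11}\leqslant\frac u{k^3}+C\{E\tau(X)\}^{1/2}\Big(k^{-6}\sum_{a\neq a'}|a-a'|^{-2}\Big)^{1/2}.$$

The last factor is bounded in $k$, because the grid is three-dimensional. If $u\leqslant r/8=k^3/4$, it follows that $\|QB\|^2+E\tau(X)\geqslant c$, and Lemma 1 completes the proof. $\square$
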